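# Short Proofs for Bisimulation Metrics on Finite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Ferns's theorem on bisimulation metrics for finite Markov decision processes (MDPs). The theorem says that combining reward distances and Kantorovich distances by any monotone subadditive rule that vanishes only at the origin yields a fixed point pseudometric whose zero set is stochastic bisimilarity. We then turn to the discounted metrics used in reinforcement learning, with rewards in $[0,1]$ and positive weights $c_R+c_T\le 1$. For these, a single interpolation identity gives the logical characterization and the convergence rate of the iterates at once. Ferns's bounds on optimal values, in the original and in the averaged aggregate MDP, follow for discount factors $\gamma\le c_T$. The proofs use no linear programming duality, couplings or density theorems.

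## Résumé

Nous donnons une preuve courte du théorème de Ferns sur les métriques de bisimulation des processus de décision de Markov finis. Pour les métriques escomptées, avec des récompenses dans $[0,1]$ et des poids positifs $c_R+c_T\le1$, une seule identité d'interpolation fournit la caractérisation logique et la vitesse de convergence des itérés. Les bornes sur les valeurs optimales en découlent lorsque $\gamma\le c_T$.

# Chapter 1. Introduction

Here are two situations in which one would like to merge the states of a model.

- *Stock control.* A warehouse chooses each week how much to order against random demand. Its model has one state for every stock level, although neighbouring levels have nearly the same prospects.
- *Machine maintenance.* An operator chooses each day whether to run or repair a machine. Many patterns of wear lead to almost the same costs and risks of failure.

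Both are Markov decision processes. Bisimulation identifies the states that can be merged without loss, but it demands exact equality of rewards and probabilities. In his thesis [6], Ferns replaced it by a distance. His main theorem [6, Theorem 3.1.6] constructs a class of fixed point metrics that vanish exactly on bisimilar pairs. For the discounted members of this class he adds a logical characterization [6, Theorem 3.1.9] and two bounds on optimal values [6, Theorems 3.2.1 and 3.2.2].

In this work we prove these four theorems under their original hypotheses. We treat the Kantorovich metric only as a maximum over test functions, which simplifies matters in two ways.

First, this maximum is a pseudometric even when the underlying cost is not. The fixed point can therefore be taken as a plain pointwise infimum, and its zero set can be read off from the linear span of its test functions.

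Second, in the discounted case, every test function of the fixed point is an explicit combination of one-step backups of other test functions. A backup shrinks errors by the factor $c_T$. Substituting this identity into itself approximates every test function by formulas, with no need to study the fixed point properties of the logical distance or the continuity of the Kantorovich metric.

## 1.1 Outline

- Chapter 2 fixes the definitions.
- Chapter 3 proves the main theorem, the logical characterization and the value bounds.
- Chapter 4 compares these proofs with earlier ones and credits the ideas they use.

# Chapter 2. Background

## 2.1 Markov Decision Processes

**Definition 2.1.1.** A *finite MDP* consists of nonempty finite sets $S$ of states and $A$ of actions and, for each $s\in S$ and $a\in A$, a reward $r_s^a\in[0,1]$ and a probability distribution $P_s^a$ on $S$.

We fix such an MDP throughout. For a distribution $P$ and a function $f$ on $S$, write $Pf=\sum_u P(u)f(u)$ and $\|f\|=\max_u|f(u)|$. Functions are compared pointwise.

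Given a discount factor $\gamma\in[0,1)$, value iteration is defined by
$$V_0=0,\qquad Q_{n+1}^a(s)=r_s^a+\gamma P_s^aV_n,\qquad V_{n+1}=\max_a Q_{n+1}^a .$$
In every finite MDP, $V_n$ converges to the optimal value function $V^*$ [14, Section 6.3]. This is the only result that we quote, and it is used only in section 3.2.

## 2.2 Bisimulation

**Definition 2.2.1** (after [10]). Let $R$ be an equivalence relation on $S$. States $s,t$ *match modulo $R$* if $r_s^a=r_t^a$ and $P_s^a(C)=P_t^a(C)$ for every action $a$ and every $R$-class $C$. We call $R$ a *bisimulation* if related states match modulo $R$. We write $s\sim t$ if some bisimulation relates $s$ and $t$.

The definition in [6] also requires matching states to be related. We will see that this gives the same relation $\sim$.

## 2.3 Metrics

A *cost* is any function $e:S\times S\to[0,1]$. It is a *pseudometric* if it vanishes on the diagonal, is symmetric and satisfies the triangle inequality. Its *test functions* form the set
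$$L(e)=\{f:S\to[0,1]\ \mid\ |f(s)-f(t)|\le e(s,t)\text{ for all }s,t\}.$$
This set is compact, contains the constants in $[0,1]$, and is closed under $f\mapsto 1-f$.

**Definition 2.3.1.** The *Kantorovich distance* between distributions $P,P'$ on $S$ is
$$K(e)(P,P')=\max_{f\in L(e)}|Pf-P'f| .$$

For a pseudometric $e$ this is the definition in [6], since closure under $f\mapsto1-f$ makes the absolute value redundant. For every cost $e$, the function $K(e)$ is a maximum of 1-bounded pseudometrics and hence is one itself. It increases with $e$, because $L(e)$ does.

# Chapter 3. Metrics for Finite Markov Decision Processes

## 3.1 Construction and Characterization

### 3.1.1 The Class of Bisimulation Metrics

For each action $a$, let $d_a$ be a 1-bounded pseudometric on $S$ such that $d_a(s,t)=0$ iff $r_s^a=r_t^a$. Let $\phi:[0,1]^{2|A|}\to[0,1]$ satisfy:

1. $\phi(x)=0$ iff $x=0$;
2. $z\le x+y$ implies $\phi(z)\le\phi(x)+\phi(y)$.

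No continuity is assumed. For a cost $e$, define
$$F(e)(s,t)=\phi\Big(\big(d_a(s,t)\big)_{a\in A},\ \big(K(e)(P_s^a,P_t^a)\big)_{a\in A}\Big).$$

The following is the main theorem. Since [6] orders metrics in reverse, our least fixed point is called the greatest there.

**Theorem 3.1.1.** *The map $F$ has a least fixed point $m$. It is a pseudometric, and $m(s,t)=0$ iff $s\sim t$.*

*Proof.* Each argument of $\phi$ is a pseudometric in $(s,t)$, so by properties 1 and 2 every $F(e)$ is a pseudometric. Taking $y=0$ in property 2 shows that $\phi$, and hence $F$, is monotone.

Let $m$ be the pointwise infimum of the costs $e$ with $F(e)\le e$; the constant $1$ is one of them. Each of them satisfies $F(m)\le F(e)\le e$, so $F(m)\le m$. By monotonicity $F(m)$ is then one of them, so $m\le F(m)$. Thus $m=F(m)$ is a pseudometric and is the least fixed point.

Now let $e$ be any cost whose zero set is an equivalence relation $R$. Every test function of $e$ is constant on $R$-classes. The indicator of any class, multiplied by a small enough $\varepsilon>0$, is a test function, as $S$ is finite. So $L(e)$ and the class indicators have the same linear span, and property 1 gives
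$$F(e)(s,t)=0\iff s,t\text{ match modulo }R. \tag{3.1}$$

Taking $e=m$ shows that the zero set of $m$ is a bisimulation. Conversely, given a bisimulation $R$, take $e$ to be $0$ on $R$ and $1$ elsewhere. Then (3.1) gives $F(e)\le e$, so $m\le e$, and $m$ vanishes on $R$. ∎

With $e=m$, statement (3.1) also shows that states matching modulo $\sim$ are bisimilar. Hence $\sim$ is the largest bisimulation under either convention of section 2.2.

### 3.1.2 The RL Metrics

For the rest of the chapter, fix $c_R,c_T>0$ with $c_R+c_T\le1$. Take $d_a(s,t)=|r_s^a-r_t^a|$ and $\phi(x,y)=\max_a(c_Rx_a+c_Ty_a)$, which satisfies properties 1 and 2. Then
$$F(e)(s,t)=\max_a\big(c_R|r_s^a-r_t^a|+c_TK(e)(P_s^a,P_t^a)\big).$$
The resulting $m$ is the *reinforcement learning (RL) metric*. Its iterates are $m_0=0$ and $m_{n+1}=F(m_n)$. By monotonicity, $m_n\le m$.

Define the *backup* of $g:S\to[0,1]$ along $a$ by
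$$(\langle a\rangle g)(s)=c_Rr_s^a+c_TP_s^ag\ \in[0,1].$$
Its increment between $s$ and $t$ is $c_R(r_s^a-r_t^a)+c_T(P_s^ag-P_t^ag)$. Replacing $g$ by $1-g$ reverses the sign of the second term only, so the two signs can always be made to agree. Therefore
$$F(e)(s,t)=\max_{a\in A,\ g\in L(e)}\big|(\langle a\rangle g)(s)-(\langle a\rangle g)(t)\big| . \tag{3.2}$$

### 3.1.3 The Logical Characterization

The *formulas* of [6] are the functions $S\to[0,1]$ generated by the grammar
$$f::=1\ \mid\ \max(f,f)\ \mid\ h\circ f\ \mid\ \langle a\rangle f,$$
where $h:[0,1]\to[0,1]$ is non-expansive, that is, 1-Lipschitz. Let $\mathcal F_n$ be the set of formulas in which backups are nested at most $n$ deep, and let $\mathcal F=\bigcup_n\mathcal F_n$. Each $\mathcal F_n$ contains the constants in $[0,1]$. It is also closed under minima, since $\min(f,g)=1-\max(1-f,1-g)$.

**Theorem 3.1.2.** *For all $n\ge0$ and $s,t\in S$, the RL metric satisfies*
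$$m(s,t)-c_T^{\,n}\ \le\ \sup_{f\in\mathcal F_n}|f(s)-f(t)|\ \le\ m_n(s,t)\ \le\ m(s,t).$$
*In particular, $m(s,t)=\sup_{f\in\mathcal F}|f(s)-f(t)|=\lim_n m_n(s,t)$.*

*Proof.* The last inequality was noted above. Every $L(e)$ contains $1$ and is closed under $\max$ and composition with non-expansive $h$. By (3.2), each $\langle a\rangle$ maps $L(m_n)$ into $L(m_{n+1})$. Induction gives $\mathcal F_n\subseteq L(m_n)$, which is the middle inequality.

For the first inequality, apply (3.2) to $m=F(m)$. For each pair $s,t$ it provides a backup $b_{st}=\langle a_{st}\rangle g_{st}$ with
$$g_{st}\in L(m)\quad\text{and}\quad |b_{st}(s)-b_{st}(t)|=m(s,t).$$
Every $f\in L(m)$ then satisfies
$$f=\min_t\,\max_s\ h_{st}\circ\langle a_{st}\rangle g_{st},\qquad\text{where } h_{st}(y)=\min\big(1,\ f(t)+|y-b_{st}(t)|\big). \tag{3.3}$$
To check this, evaluate at a state $x$. For $t=x$, every term of the maximum equals $f(x)$. For arbitrary $t$, the term with $s=x$ equals $\min(1,f(t)+m(x,t))$, which is at least $f(x)$.

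We claim that every $f\in L(m)$ lies within $c_T^{\,n}/2$ of a member of $\mathcal F_n$ in the norm $\|\cdot\|$. For $n=0$, use the constant $1/2$. Given the claim for $n$, replace each $g_{st}$ in (3.3) by its approximation in $\mathcal F_n$, keeping the non-expansive maps $h_{st}$ fixed. The result lies in $\mathcal F_{n+1}$. The backups multiply the error by at most $c_T$, and $h_{st}$, $\max$ and $\min$ do not increase it. This proves the claim.

Finally, $m(\cdot,t)$ belongs to $L(m)$, and its values at $s$ and $t$ differ by $m(s,t)$. The values of its approximation in $\mathcal F_n$ therefore differ by at least $m(s,t)-c_T^{\,n}$. ∎

The proof applies to any fixed point of $F$. Every fixed point thus equals $\lim_n m_n$, so the RL metric is the only one.

## 3.2 Bounds on Optimal Values

### 3.2.1 The Given MDP

The first bound holds because the rescaled value iterates are themselves formulas.

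**Theorem 3.2.1.** *If $\gamma\le c_T$, then for all $s,t\in S$ and $n\ge 0$,*
$$c_R|V_n(s)-V_n(t)|\le m_n(s,t)\qquad\text{and}\qquad c_R|V^*(s)-V^*(t)|\le m(s,t).$$
*For $n\ge1$, the first inequality also holds with $Q_n^a$ in place of $V_n$.*

*Proof.* Multiplication by $\gamma/c_T$ is a non-expansive map of $[0,1]$ into itself, and
$$c_RQ_{n+1}^a=\langle a\rangle\Big(\frac{\gamma}{c_T}\,c_RV_n\Big),\qquad c_RV_{n+1}=\max_a\,c_RQ^a_{n+1}.$$
By induction from $V_0=0$, the functions $c_RV_n$ and $c_RQ_n^a$ lie in $\mathcal F_n$. Theorem 3.1.2 gives the bounds for finite $n$. Letting $n\to\infty$ gives the bound for $V^*$. ∎

### 3.2.2 The Aggregated MDP

Fix a partition of $S$, and let $C_s$ be the block containing $s$. The *aggregate MDP* has the blocks as its states, with
$$r_C^a=\frac1{|C|}\sum_{t\in C}r_t^a,\qquad P_C^a(D)=\frac1{|C|}\sum_{t\in C}P_t^a(D).$$
Let $W_n(s)$ and $W^*(s)$ denote its $n$th value iterate and its optimal value at $C_s$. For a cost $e$, put
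$$\operatorname{avg}(s,e)=\frac1{|C_s|}\sum_{t\in C_s}e(s,t),\qquad \mu(e)=\max_s\operatorname{avg}(s,e).$$

**Theorem 3.2.2.** *If $\gamma\le c_T$, then for all $s\in S$ and $n\ge0$,*
$$c_R|W_n(s)-V_n(s)|\le\operatorname{avg}(s,m_n)+\sum_{k=1}^{n-1}\gamma^{n-k}\mu(m_k),$$
$$c_R|W^*(s)-V^*(s)|\le\operatorname{avg}(s,m)+\frac{\gamma}{1-\gamma}\,\mu(m).$$

*Proof.* We have $W_0=V_0$ and
$$W_{n+1}(s)=\max_a\frac1{|C_s|}\sum_{t\in C_s}\big(r_t^a+\gamma P_t^aW_n\big).$$
The summand is within $\gamma\|W_n-V_n\|$ of $Q^a_{n+1}(t)$. By Theorem 3.2.1, that value is within $m_{n+1}(s,t)/c_R$ of $Q_{n+1}^a(s)$. Averaging over $t$ and maximizing over $a$ gives
$$c_R|W_{n+1}(s)-V_{n+1}(s)|\le\operatorname{avg}(s,m_{n+1})+\gamma c_R\|W_n-V_n\|. \tag{3.4}$$
Maximizing over $s$ and iterating gives $c_R\|W_n-V_n\|\le\sum_{k=1}^n\gamma^{n-k}\mu(m_k)$. Substituting this into (3.4) proves the first bound. For the second, use $m_k\le m$ and let $n\to\infty$. ∎

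## 3.3 Accuracy of the Algorithm

The algorithm in [6] computes the iterates $m_n$. By Theorem 3.1.2, for $0<\delta<1$ it reaches accuracy $\delta$ after $\lceil\ln\delta/\ln c_T\rceil$ steps.

The error bound $c_T^{\,n}$ can be attained. Take one action, two absorbing states with rewards $0$ and $1$, and $c_R=1-c_T$. Between these states, $m=1$ and $m_n=1-c_T^{\,n}$.

# Chapter 4. Conclusion

## 4.1 Summary

The table shows what takes the place of each part of the development in [6].

| Result | Argument in [6] | Argument here |
|---|---|---|
| Main theorem | Lattice of pseudometrics, monotonicity through the dual program, and two lemmas on quotient linear programs (2.4.3, 2.4.6, 3.1.4, 3.1.5) | A pointwise infimum and (3.1) |
| Logical characterization | Three lemmas showing that the logical distance is a fixed point (3.1.10–3.1.12), then an induction on depth | Identity (3.3), substituted into itself |
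| Convergence of the RL iterates | Continuity of the Kantorovich metric through duality (2.4.7, 3.1.8), with the rate asserted separately | The same substitution, which includes the rate |
| Value bounds | Two inductions, each exhibiting feasible solutions of a linear program | Value iterates are formulas, and (3.4) |

The gains are of different sizes. For Theorem 3.1.1, the known strategy was already short and we keep it, removing the supporting machinery. For Theorem 3.1.2, the structure of the proof changes: one induction replaces the separate treatments of expressiveness, continuity and convergence. The value bounds are shorter derivations of Ferns's own recursions.

## 4.2 Related Work

The four theorems are due to Ferns [6], who built on Desharnais, Gupta, Jagadeesan and Panangaden [4, 5] and on van Breugel and Worrell (see [18]). The published version [7] treats the RL case of the main theorem through continuity of the Kantorovich metric, proved by duality. A later treatment uses Banach's fixed point theorem [8], which does not cover a general, possibly discontinuous $\phi$.

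Several ingredients of Theorem 3.1.1 are borrowed. The infimum argument is that of Knaster and Tarski [16]. The scaled class indicator and the $\{0,1\}$-valued cost appear in [6], and (3.1) corresponds to [7, Lemma 3.1]. Taking fixed points among all $[0,1]$-valued functions is also familiar; see for example [3].

Identity (3.3) is a form of McShane's extension formula [13], and is related to the max–min construction in the lattice Stone–Weierstrass theorem. That construction appears in [5, 6]. Density of formulas among test functions is a known principle [18, 19], and it underlies the general results in [9, 11]. The correspondence between metrics and sets of test functions is developed as a Galois connection in [2]. A quantitative logical characterization for MDPs on analytic spaces is given in [12].

Closest to our proof of Theorem 3.1.2 are Rady and van Breugel [15] and Turkenburg, Beohar, van Breugel, Kupke and Rot [17]. For labelled Markov chains, they construct formulas witnessing each iterate, and rely on a separate result for the convergence of the iterates. We instead interpolate at the fixed point itself, so that convergence is a consequence. We have not seen this arrangement elsewhere. It requires $c_T<1$, whereas their constructions need no discount.

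The rescaling by $\gamma/c_T$ in section 3.2 is Ferns's. Bounding aggregation error through action values is standard in the study of state abstraction; see [1].

## 4.3 Future Work

1. **Other combining rules.** Theorem 3.1.2 concerns only the RL metrics. It would be useful to know which other functions $\phi$ admit an identity like (3.2).
2. **Other policies.** We have not treated the bounds for non-optimal policies in [6, Section 3.2.3].
3. **Infinite state spaces.** Identity (3.3) takes finitely many maxima and minima. On a compact space one could try a finite net, at the price of an extra error term.
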